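\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{\mathbf{u}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{RCLUPPr beyond $1/\uu$: a sharp range of stability\\ and row-wise accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the rounding error analysis of RCLUPPr, a randomized CholeskyQR-type algorithm that applies LU factorization with partial pivoting (LUPP) to $X\in\mathbb{R}^{m\times n}$ before sketching. The analysis of Guan et al.\ requires $\kappa_2(L)\kappa_2(U)=\mathcal{O}(\uu^{-1})$, where $\uu$ is the unit roundoff. For the unchanged algorithm, we prove stability under a weaker condition on row-scaled factors. For row-graded matrices, this condition admits $\kappa_2(X)$ of order $\uu^{-3/2}$, and the factorization is row-wise backward stable and preserves all singular values to high relative accuracy. The exponent $3/2$ is sharp. Changing one line of the algorithm removes the bound on $\kappa_2(X)$. The results hold for worst-case rounding errors, in uniform and in mixed precision.
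\end{abstract}

\noindent\textbf{Keywords:} LU factorization, QR factorization, matrix sketching, graded matrices

\section{Introduction}

\subsection{Developments of CholeskyQR-type algorithms}
CholeskyQR factors a tall-skinny matrix $X$ by computing the Cholesky factor $R$ of $X^\top X$ and solving for $Q=XR^{-1}$. Its variants differ in the largest $\kappa_2(X)$ they can handle. Dimension factors aside, CholeskyQR2 \cite{Yamamoto} is guaranteed up to $\uu^{-1/2}$. Shifted CholeskyQR3 \cite{Shifted}, LU-CholeskyQR2 \cite{Terao} and randomized CholeskyQR \cite{Balabanov,Higgins} reach $\uu^{-1}$, and \cite{Balabanov} needs this bound only after the columns of $X$ are normalized. The recent analyses in \cite{LiuFasi,Qless} stay within the same range.

The rank-revealing algorithms of \cite{Balabanov,CQRRPT} need no bound on $\kappa_2(X)$. However, they permute the columns and discard directions at the level of the rounding errors, so they do not resolve the small singular values of a matrix with badly scaled rows.

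\subsection{RCLUPPr and its existing analysis}
Fan, Guan and Qiao \cite{RCLUPP} introduced two algorithms that combine LUPP with sketching. RCLUPP factors the sketch $\Omega X$. RCLUPPr, shown in Algorithm~\ref{alg:main}, factors $X$ and sketches the $L$-factor.

\begin{algorithm}
\caption{$[Q,R]=\mbox{RCLUPPr}(X)$, with sketch matrix $\Omega\in\mathbb{R}^{s\times m}$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $LU=PX$ \quad (LUPP),
\STATE $L_s=\Omega L$,
\STATE $HY_0=L_s$ \quad (thin Householder QR),
\STATE $Y_1=Y_0U$,
\STATE $W=XY_1^{-1}$,
\STATE $QZ=W$ \quad (CholeskyQR2),
\STATE $R=ZY_1$.
\end{algorithmic}
\end{algorithm}

Guan, Zou, Wei, Chen, You and Fan \cite[Theorems 3.3 and 3.4]{Guan} bounded the orthogonality and the residual of RCLUPPr. Their main hypothesis is $\kappa_2(L)\kappa_2(U)=\mathcal{O}(1/(n^2\uu))$, under which $W$ is well conditioned. This has the same order in $\uu$ as the hypothesis for RCLUPP, although their experiments show RCLUPPr succeeding far beyond it.

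\subsection{Innovative points}
Beyond $\uu^{-1}$, the matrix $W$ need not be well conditioned, and $\kappa_2(W)$ can grow like $(\uu\kappa_2(X))^2$. We construct a column scaling of $W$ that reduces this growth to the first power. CholeskyQR2 is insensitive to column scaling, so the scaling is needed only in the proof. This gives the following results.
\begin{enumerate}
\item Theorem~\ref{thm:main} proves stability under hypotheses strictly weaker than those of \cite{Guan}. It also covers mixed precision and needs one embedding event instead of two.
\item For row-graded matrices, Theorem~\ref{thm:graded} reaches $\kappa_2(X)$ of order $\uu^{-3/2}$, with row-wise residual bounds and relative bounds for all singular values.
\item Proposition~\ref{prop:sharp} shows that the exponent $3/2$ is sharp. On the same class of matrices, RCLUPP can break down at order $\uu^{-1}$.
\item Theorem~\ref{thm:variant} removes the bound on $\kappa_2(X)$ by a change of line 5 that adds no arithmetic.
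\end{enumerate}

Several ingredients have earlier origins. The scale invariance of Cholesky factorization is classical \cite[Chapter 10]{Higham}. Row-scaled triangular factors were studied by Stewart \cite{Stewart}, and graded matrices with well-conditioned leading blocks by Demmel et al.\ \cite{Demmel}. Row-wise stability is known for Householder QR with row and column pivoting \cite{Cox}. Working with $L$ in place of $X$ goes back to Peters and Wilkinson \cite{Peters}. Rump \cite{Rump} observed that an inaccurate preconditioner tends to reduce the condition number by a factor of about $\uu$. Liu and Fasi \cite[Theorem 2]{LiuFasi} obtain such a reduction for low-precision LU-CholeskyQR by assuming it for the LU step. They still require $n^2\uu\kappa_2(L)\kappa_2(U)\le1/64$ in the working precision.

\subsection{Outline and notation}
Section~\ref{sec:lemmas} collects general lemmas. Section~\ref{sec:results} states and proves the theorems. Section~\ref{sec:disc} compares them with \cite{Guan} and proves sharpness, and Section~\ref{sec:conc} concludes.

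We write $\norm{\cdot}$ for the spectral or Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, $\sigma_i$ for the $i$-th largest singular value and $\kappa_2=\sigma_1/\sigma_n$. Absolute values of matrices are entrywise. The set $\mathcal{D}_k$ consists of the $k\times k$ diagonal matrices with positive, nonincreasing diagonal. The factors in Algorithm~\ref{alg:main} always denote \emph{computed} matrices, and products in our formulas are exact.

We use the standard model of floating-point arithmetic without underflow or overflow. Throughout, $m\ge n\ge2$ and
\[
\Gamma:=mn\uu+n(n+1)\uu\le\tfrac1{64},\qquad
\gamma_k:=\frac{k\uu}{1-k\uu},\qquad \nu:=n\gamma_n .
\]
Hence $n^2\uu\le\Gamma/2$, $\gamma_k\le1.01k\uu$ for $k\le\max(m,2n)$, and $\nu\le1.01n^2\uu\le0.008$.

\section{Some lemmas}\label{sec:lemmas}

\subsection{Rounding error analysis}

\begin{lemma}[{\cite[Section 3.5 and Theorems 8.5, 9.3, 10.3, 10.7, 19.4]{Higham}}]\label{lem:std}
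\leavevmode
\begin{enumerate}
\item[(a)] A product with inner dimension $k$ satisfies $\abs{\mathrm{fl}(AB)-AB}\le\gamma_k\abs{A}\abs{B}$.
\item[(b)] If $M$ is computed from $MY=A$ by substitution, with $Y\in\mathbb{R}^{n\times n}$ triangular and nonsingular, then $\abs{MY-A}\le\gamma_n\abs{M}\abs{Y}$.
\item[(c)] LUPP satisfies $\abs{LU-PX}\le\gamma_n\abs{L}\abs{U}$.
\item[(d)] Cholesky factorization of a positive definite $G\in\mathbb{R}^{n\times n}$ succeeds if the smallest eigenvalue of $G$, scaled symmetrically to unit diagonal, exceeds $2n(n+1)\uu$. The factor satisfies $\abs{Y^\top Y-G}\le\gamma_{n+1}\abs{Y}^\top\abs{Y}$.
\item[(e)] There is a constant $c$ such that, if $csn\uu\le1/64$, the triangular factor $Y$ from Householder QR of $A\in\mathbb{R}^{s\times n}$ satisfies $\norm{H_*Y-A}_F\le1.02csn\uu\norm{A}_F$ for some $H_*$ with exactly orthonormal columns.
\end{enumerate}
\end{lemma}

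If LUPP meets a zero pivot column, it sets the multipliers to zero and continues. Thus $L$ always has full column rank. For $A$ with $n$ columns, $B\in\mathbb{R}^{n\times n}$ and any positive diagonal $C$, we often use
\begin{equation}\label{eq:abs}
\gamma_n\norm{\,\abs{A}\abs{B}\,}_F\le\gamma_n\norm{AC}_F\norm{C^{-1}B}_F\le\nu\norm{AC}\norm{C^{-1}B}.
\end{equation}

The next lemma is a column-scaled form of the analysis in \cite{Yamamoto}. CholeskyQR2 applied to $W$ computes Cholesky factors $Y_2,Y_3$ and matrices $V=\mathrm{fl}(WY_2^{-1})$ and $Q=\mathrm{fl}(VY_3^{-1})$.

\begin{lemma}[CholeskyQR2 with column scaling]\label{lem:cqr}
Suppose that $8\kappa_2(WC)\sqrt\Gamma\le1$ for some positive diagonal $C$. Then CholeskyQR2 applied to $W$ succeeds and $\norm{Q^\top Q-I}_F\le2.4\Gamma$. The singular values of $WY_2^{-1}$, $V$, $Y_3$ and $Q$ lie in $[0.97,1.03]$.
\end{lemma}
\begin{proof}
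Consider one pass on a matrix $M$ with $k=\kappa_2(MC)$ and $k^2\Gamma\le1/50$. Let $Y$ be the Cholesky factor and $M'=\mathrm{fl}(MY^{-1})$. The inequalities and the success criterion in Lemma~\ref{lem:std}(a), (b), (d) are unchanged when $M,Y$ are replaced by $MC,YC$. So we may take $C=I$ and $\norm{M}=1$.

The Gram matrix has an error of Frobenius norm at most $1.01mn\uu$ and diagonal entries at most $1.01$. After scaling to unit diagonal, its smallest eigenvalue is at least $(k^{-2}-1.01\Gamma)/1.01\ge48\Gamma$. Hence the factorization succeeds. Taking traces gives $\norm{Y}_F^2\le n(1+\gamma_m)/(1-\gamma_{n+1})\le1.02n$. Therefore
\[
\norm{Y^\top Y-M^\top M}_F\le1.04\Gamma,\qquad \norm{Y^{-1}}^2\le1.022k^2 .
\]
For $N=MY^{-1}$, this gives $\norm{N^\top N-I}_F\le1.07k^2\Gamma$, so the singular values of $N$ lie in $[0.989,1.011]$. By Lemma~\ref{lem:std}(b),
\[
\norm{M'-N}_F\le\gamma_n\norm{M'}_F\norm{Y}_F\norm{Y^{-1}}\le0.52k\Gamma\norm{M'} .
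\]
It follows that $\norm{M'}\le1.022$ and $\norm{M'^\top M'-I}_F\le2.2k^2\Gamma$.

The first pass gives $\norm{V^\top V-I}\le0.035$, so $\kappa_2(V)^2\le1.08$. The argument therefore applies to the second pass and gives $\norm{Q^\top Q-I}_F\le2.4\Gamma$. The bounds for $Y_3$ follow from $V=(VY_3^{-1})Y_3$.
\end{proof}

\subsection{Matrix sketching}

\begin{definition}[Subspace embedding, see \cite{Balabanov}]
Let $0\le\epsilon<1$. A matrix $\Omega$ is an $\epsilon$-embedding for a subspace if $(1-\epsilon)\norm{x}^2\le\norm{\Omega x}^2\le(1+\epsilon)\norm{x}^2$ on that subspace. A random $\Omega$ is an $(\epsilon,p,n)$ oblivious embedding if this holds with probability at least $1-p$ for each fixed subspace of dimension $n$.
\end{definition}

\subsection{Scaling of triangular matrices}
The following is a case of Schur's inequality for Hadamard products \cite[Section 5.5]{Horn}.

\begin{lemma}\label{lem:scale}
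Let $Y\in\mathbb{R}^{n\times n}$ be upper triangular and $S\in\mathcal{D}_n$. Then $\norm{S^{-1}YS}\le\norm{Y}$. If $Y$ is nonsingular, all singular values of $S^{-1}YS$ lie in $[\sigma_n(Y),\sigma_1(Y)]$.
\end{lemma}
\begin{proof}
Let $\alpha$ be a standard Cauchy variable, so that $\mathbb{E}\,e^{\mathrm{i}\alpha x}=e^{-\abs{x}}$. The matrix $\Phi=\operatorname{diag}(S_{jj}^{\,\mathrm{i}\alpha})$ is unitary. For $j\le k$, the $(j,k)$ entry of $\mathbb{E}\,\Phi Y\Phi^*$ is $Y_{jk}S_{kk}/S_{jj}$. Thus $S^{-1}YS=\mathbb{E}\,\Phi Y\Phi^*$, which proves the first claim. For the second, apply the first to $Y^{-1}$.
\end{proof}

\section{Theoretical results of RCLUPPr}\label{sec:results}
We begin with the error equations. Outside line 2, we write $L$ for $P^\top L$. The analysis never uses the triangular shape of $L$, so the rows may be numbered in any fixed way. Lemma~\ref{lem:std} gives
\begin{align}
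LU&=X+\Delta_{lu}, & \abs{\Delta_{lu}}&\le\gamma_n\abs{L}\abs{U},\label{eq:lu}\\
Y_1&=Y_0U+\Delta_y, & \abs{\Delta_y}&\le\gamma_n\abs{Y_0}\abs{U},\label{eq:y}\\
WY_1&=X+\Delta_x, & \abs{\Delta_x}&\le\gamma_n\abs{W}\abs{Y_1},\label{eq:x}\\
VY_2&=W+\Delta_v, & \abs{\Delta_v}&\le\gamma_n\abs{V}\abs{Y_2},\label{eq:v}\\
QY_3&=V+\Delta_q, & \abs{\Delta_q}&\le\gamma_n\abs{Q}\abs{Y_3},\label{eq:q}\\
R&=Y_3Y_2Y_1+\Delta_r, & \abs{\Delta_r}&\le\gamma_{2n}\abs{Y_3}\abs{Y_2}\abs{Y_1}.\label{eq:r}
\end{align}

\subsection{Settings and the main theorems}
Two assumptions are in force throughout this section.

\begin{assumption}\label{ass:prec}
Lines 2--4 use unit roundoff $\uu_b$, where $\uu_b=\uu$ or $\uu_b\le\uu/2$. The other lines use $\uu$.
\end{assumption}

When $\uu_b\le\uu/2$, the bound in \eqref{eq:y} includes rounding $Y_1$ to working precision, because $n\uu_b+\uu\le n\uu$.

\begin{assumption}\label{ass:sketch}
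The matrix $\Omega$ is an $\epsilon$-embedding for the range of the factor $L$ in line 2. Moreover, $csn\uu_b\le1/64$ and $\psi\kappa_2(L)\le0.04\sqrt{1-\epsilon}$, where
\[
\psi=t+1.02csn^{3/2}\uu_b(\sqrt{1+\epsilon}+t),\qquad t=1.02m\sqrt n\,\uu_b\norm{\Omega}_F .
\]
\end{assumption}

Since $L$ does not depend on $\Omega$, an $(\epsilon,p,n)$ oblivious embedding has the required embedding property with probability at least $1-p$. Everything below is deterministic. We set
\[
a=0.96\sqrt{1-\epsilon},\qquad b=1.04\sqrt{1+\epsilon},\qquad \zeta=b/a .
\]

Let $L=Q_0R_L$ be an exact thin QR factorization and put $R_0=R_LU$, so that $LU=Q_0R_0$. Suppose that $U$ is nonsingular. For $S\in\mathcal{D}_n$ and a positive diagonal $D\in\mathbb{R}^{m\times m}$, define
\begin{equation}\label{eq:theta}
\begin{gathered}
\delta=4\zeta n^2\uu\,\kappa_2(L)\kappa_2(S^{-1}U),\\
\chi=\max\Big\{\kappa_2(D^{-1}Q_0S),\ \frac{\norm{S}\norm{S^{-1}R_0}}{\norm{R_0}}\Big\},\qquad
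\theta=\chi\delta .
\end{gathered}
\end{equation}
The matrices $S$ and $D$ are free parameters of the analysis. The first removes the row scaling of $U$, and $\chi\ge1$ measures how well the two fit $LU$. When both are identities, $\chi=1$.

\begin{theorem}[Bounding the scaled condition number of $W$]\label{thm:W}
If $\theta\le1/5$, then there is a $C\in\mathcal{D}_n$ with
\[
\kappa_2(WC)\le\zeta\big(1+2.5\,\theta\kappa_2(D)\big).
\]
\end{theorem}

\begin{theorem}[Rounding error analysis of RCLUPPr]\label{thm:main}
Suppose that, for some $S$ and $D$,
\begin{equation}\label{eq:hyp}
\theta\le\tfrac15,\qquad 8\zeta\big(1+2.5\,\theta\kappa_2(D)\big)\sqrt\Gamma\le1 .
\end{equation}
Then RCLUPPr does not break down, and
\begin{align}
\norm{Q^\top Q-I}_F&\le2.4\,(mn\uu+n(n+1)\uu),\label{eq:ortho}\\
\norm{QR-X}_F&\le8\zeta n^2\uu\norm{X}.\label{eq:res}
\end{align}
\end{theorem}

Since $\theta$ is proportional to $\uu$ and $\sqrt\Gamma$ to $\uu^{1/2}$, condition \eqref{eq:hyp} admits $\kappa_2(D)$ of order $\uu^{-3/2}$. For the following class, it can be checked from $X$ and $\kappa_2(L)$ alone.

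\begin{definition}[Graded matrix]\label{def:graded}
The matrix $X$ is \emph{$\beta$-graded} if, after some reordering of its rows, $X=DB$ with $D\in\mathcal{D}_m$ and $\norm{B}\norm{B_k^{-1}}\le\beta$ for $1\le k\le n$. Here $B_k$ is the leading $k\times k$ block of $B$.
\end{definition}

The weights in $D$ may be arbitrarily far apart, and the reordering need not be the one chosen by LUPP.

\begin{theorem}[Row-wise accuracy up to $\uu^{-3/2}$]\label{thm:graded}
There is an absolute constant $c_0$ with the following property. Let $X$ be $\beta$-graded and put $\xi=c_0\zeta n^4\beta^6\kappa_2(L)^2\uu$. If
\begin{equation}\label{eq:hypg}
\xi\le1,\qquad 8\zeta\big(1+\xi\kappa_2(X)\big)\sqrt\Gamma\le1,
\end{equation}
then RCLUPPr does not break down, \eqref{eq:ortho} and \eqref{eq:res} hold, and
\begin{align}
\norm{e_i^\top(QR-X)}&\le\xi\norm{e_i^\top X}, && 1\le i\le m,\label{eq:row}\\
\abs{\sigma_i(R)-\sigma_i(X)}&\le(\xi+2\Gamma)\,\sigma_i(X), && 1\le i\le n.\label{eq:sv}
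\end{align}
\end{theorem}

\begin{theorem}[Solving with the $L$-factor]\label{thm:variant}
Replace line 5 by $W=LY_0^{-1}$, with the rows of $L$ in the order of $X$. If $20\zeta n^2\uu\kappa_2(L)\le1$ and $10\zeta\sqrt\Gamma\le1$, then for $X$ of any rank there is no breakdown, \eqref{eq:ortho} holds, and
\[
\norm{QR-X}_F\le9\zeta n^2\uu\norm{L}\norm{U}.
\]
If also $X$ is $\beta$-graded and $\xi\le1$, then \eqref{eq:row} and \eqref{eq:sv} hold, however large $\kappa_2(X)$ is.
\end{theorem}

\subsection{Some lemmas of RCLUPPr}

\begin{lemma}[Estimation of $Y_0$]\label{lem:Y0}
For all $z$, we have $a\norm{Lz}\le\norm{Y_0z}\le b\norm{Lz}$. Hence $J:=R_LY_0^{-1}$ is upper triangular with singular values in $[1/b,1/a]$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:std}(a) gives $\norm{L_s-\Omega L}_F\le t\norm{L}$, so $\norm{L_s}_F\le\sqrt n(\sqrt{1+\epsilon}+t)\norm{L}$. Part (e) then gives $\norm{H_*Y_0-\Omega L}\le\psi\norm{L}$. Thus $\norm{Y_0z}$ differs from $\norm{\Omega Lz}$ by at most $\psi\kappa_2(L)\norm{Lz}$, and Assumption~\ref{ass:sketch} applies.
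\end{proof}

In the next two lemmas, $S\in\mathcal{D}_n$ is such that $\delta\le1/5$. We put
\[
T=S^{-1}U,\qquad \omega=\norm{L}\norm{T},\qquad
\delta_0=\nu\zeta\kappa_2(L)\kappa_2(T)\le0.2525\,\delta\le0.0505 .
\]

\begin{lemma}[Estimation of $\Delta_y$ and $R_0$]\label{lem:Y1}
We have
\[
\norm{S^{-1}\Delta_y}_F\le\nu b\omega,\qquad
\nu\omega\norm{S}\le\delta_0\norm{R_0},\qquad
\norm{R_0}\le\frac{\norm{X}}{1-\delta_0}.
\]
Moreover, $\norm{S^{-1}Y_1}\le(1+\nu)b\omega$, and $S^{-1}Y_1=(I+F)S^{-1}Y_0U$ with $\norm{F}\le\delta_0$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:scale} and~\ref{lem:Y0}, the singular values of $Y_S=S^{-1}Y_0S$ lie in $[a\sigma_n(L),b\norm{L}]$. By \eqref{eq:y}, $S^{-1}Y_1=Y_ST+S^{-1}\Delta_y$ with $\abs{S^{-1}\Delta_y}\le\gamma_n\abs{Y_S}\abs{T}$. This proves the claims about $\Delta_y$ and $Y_1$, with $F=S^{-1}\Delta_yT^{-1}Y_S^{-1}$.

Next, $\norm{R_0}=\norm{LST}\ge\sigma_n(L)\norm{S}\sigma_n(T)$, which gives the second inequality. The third follows from $\norm{R_0}\le\norm{X}+\norm{\Delta_{lu}}$ and $\norm{\Delta_{lu}}\le\nu\omega\norm{S}$.
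\end{proof}

\begin{lemma}[Weighted estimation of $W$]\label{lem:E}
Define $E$ by $W=(Q_0+E)J$. For every positive diagonal $\Lambda\in\mathbb{R}^{m\times m}$,
\[
\norm{\Lambda ES}_F\le\delta\norm{\Lambda Q_0S}.
\]
\end{lemma}
\begin{proof}
The diagonal of $Y_1$ is nonzero, so $W$ exists. Since $(Q_0+E)R_0=WY_0U$, equations \eqref{eq:lu}--\eqref{eq:x} give
\begin{equation}\label{eq:E}
ES=(\Delta_x-\Delta_{lu}-W\Delta_y)\,T^{-1}\,(S^{-1}R_L^{-1}S).
\end{equation}
Let $q=\norm{\Lambda Q_0S}$ and $f=\norm{\Lambda ES}_F$. Lemma~\ref{lem:scale}, applied to $R_L$ and to $J$, gives $\norm{\Lambda LS}\le q\norm{L}$ and $\norm{\Lambda WS}\le(q+f)/a$. With \eqref{eq:abs} and Lemma~\ref{lem:Y1},
\[
\norm{\Lambda\Delta_{lu}}_F\le\nu\omega q,\qquad
\norm{\Lambda W\Delta_y}_F\le\nu\zeta\omega(q+f),\qquad
\norm{\Lambda\Delta_x}_F\le\nu(1+\nu)\zeta\omega(q+f).
\]
The last factor in \eqref{eq:E} has norm at most $1/\sigma_n(L)$. Hence $f\le\delta_0(3.01q+2.01f)$, and so $f\le3.4\,\delta_0q\le\delta q$.
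\end{proof}

The remaining lemmas concern a $\beta$-graded $X=DB$, with $D=\operatorname{diag}(d_i)$ and the rows numbered as in Definition~\ref{def:graded}. Raising $d_i$ to $d_n$ for $i>n$ leaves the blocks $B_k$ unchanged and does not increase $\norm{B}$. After this change and a scalar rescaling, we may assume
\begin{equation}\label{eq:normal}
d_n=\dots=d_m,\qquad \norm{B}=1,\qquad \norm{B_k^{-1}}\le\beta .
\end{equation}
In this setting we take $S=\operatorname{diag}(d_1,\dots,d_n)$ and define $\tau(Y)=\norm{S^{-1}Y}_F\norm{Y^{-1}S}_F$.

We call $X'=DB'$ \emph{$j$-close} to $X$ if the first $j$ columns of $B'-B$ form a matrix of norm at most $1/(3\beta)$. The first $j$ columns of $B'$ then form a matrix of norm at most $4/3$, and $\norm{(B'_k)^{-1}}\le3\beta/2$ for $k\le j$.

\begin{lemma}[Triangular factors of a graded matrix]\label{lem:tau}
Let $X'=DB'=MY$ be $j$-close to $X$, where $M\in\mathbb{R}^{m\times n}$ has full column rank and $Y$ is upper triangular. Then, for all $z$,
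\begin{equation}\label{eq:rowcol}
\abs{e_j^\top Yz}\le\frac{3\beta d_j\norm{B'z}}{\sigma_n(M)},\qquad
\norm{D^{-1}Me_j}\le\frac{2\beta\norm{M}}{d_j}.
\end{equation}
If $X'$ is $n$-close to $X$, then $Y$ is nonsingular and $\tau(Y)\le6n\beta^2\kappa_2(M)$.
\end{lemma}
\begin{proof}
Subtract $(B'_{j-1})^{-1}(B'z)_{1:j-1}$ from the first $j-1$ entries of $z$, and call the result $z'$. The first $j-1$ entries of $B'z'$ vanish, and $\norm{B'z'}\le(1+2\beta)\norm{B'z}$. Since $Y$ is upper triangular, $e_j^\top Yz=e_j^\top Yz'$. The first inequality follows from
\[
\sigma_n(M)\norm{Yz'}\le\norm{DB'z'}\le d_j\norm{B'z'} .
\]

The first $j$ columns of $X'$ are independent, so $Yv=e_j$ has a solution $v$ supported on the first $j$ entries. The first $j$ rows of $DB'v=Me_j$ give $\norm{v}\le3\beta\norm{M}/(2d_j)$. As $D^{-1}Me_j=B'v$, the second inequality follows.

If $X'$ is $n$-close, these bounds hold for every $j$. They give $\norm{S^{-1}Y}_F\le4\sqrt n\beta/\sigma_n(M)$ and $\norm{Y^{-1}S}_F\le1.5\sqrt n\beta\norm{M}$.
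\end{proof}

\begin{lemma}[LUPP preserves the grading]\label{lem:LU}
If $72\sqrt n\,\nu\beta^3\kappa_2(L)\le1$, then $LU$ is $n$-close to $X$.
\end{lemma}
\begin{proof}
We prove $\norm{D^{-1}\Delta_{lu}e_k}\le24\nu\beta^2\kappa_2(L)$ by induction on $k$. If this holds for the first $j$ columns, then $LU$ is $j$-close to $X$. So we may assume that $LU$ is $(k-1)$-close.

Put $y=D^{-1}LUe_k=\sum_{j\le k}y_j$, where $y_j=D^{-1}Le_jU_{jk}$. For $j<k$, \eqref{eq:rowcol} with $z=e_k$ gives $\norm{y_j}\le6\beta^2\kappa_2(L)\norm{y}$. Also, $\norm{y_k}\le\norm{y}+\sum_{j<k}\norm{y_j}$. By \eqref{eq:lu},
\[
\norm{D^{-1}\Delta_{lu}e_k}\le\gamma_n\sum_{j\le k}\norm{y_j}\le12\nu\beta^2\kappa_2(L)\norm{y}.
\]
Since $\norm{y}\le1+\norm{D^{-1}\Delta_{lu}e_k}$ and $12\nu\beta^2\kappa_2(L)\le1/2$, the claim holds for $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:W}}
\begin{proof}
Let $N=Q_0+E$ and $\varphi(x)=\delta\norm{S}\norm{S^{-1}x}$. Lemma~\ref{lem:E} with $\Lambda=I$ gives $\norm{Ex}\le\varphi(x)$. Therefore
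\begin{equation}\label{eq:N1}
\big|\,\norm{Nx}-\norm{x}\,\big|\le\varphi(x).
\end{equation}
Now take $\Lambda=D^{-1}$ and put $q=\norm{D^{-1}Q_0S}\ge\norm{S}/\norm{D}$. The same lemma gives $\sigma_n(D^{-1}NS)\ge q/\chi-\delta q=(1-\theta)q/\chi$. Hence
\[
\norm{D^{-1}}\norm{Nx}\ge\frac{(1-\theta)q}{\chi}\norm{S^{-1}x}\ge\frac{1-\theta}{\theta\norm{D}}\,\varphi(x).
\]
With $K=\theta\kappa_2(D)/(1-\theta)$, this and \eqref{eq:N1} yield
\begin{equation}\label{eq:N2}
\varphi(x)\le K\norm{Nx},\qquad \norm{x}\le(1+K)\norm{Nx}.
\end{equation}

Define the positive diagonal matrix $C$ by
\[
\norm{C^{-1}x}^2=\frac{\norm{x}^2}{1+K}+\frac{\varphi(x)^2}{K}.
\]
It belongs to $\mathcal{D}_n$ because $S$ does. By \eqref{eq:N1} and the Cauchy--Schwarz inequality, $\norm{Nx}^2\le(1+2K)\norm{C^{-1}x}^2$. By \eqref{eq:N2}, $\norm{C^{-1}x}^2\le(1+2K)\norm{Nx}^2$. Thus
\[
\kappa_2(NC)\le1+2K\le1+2.5\,\theta\kappa_2(D).
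\]
Finally, $WC=(NC)(C^{-1}JC)$, and $\kappa_2(C^{-1}JC)\le\zeta$ by Lemmas~\ref{lem:scale} and~\ref{lem:Y0}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Orthogonality}
Theorem~\ref{thm:W} and \eqref{eq:hyp} verify the hypothesis of Lemma~\ref{lem:cqr}. This excludes breakdown and proves \eqref{eq:ortho}.

\subsubsection{Residual}
By \eqref{eq:v}--\eqref{eq:r},
\[
QR-WY_1=\Delta_vY_1+\Delta_qY_2Y_1+Q\Delta_r .
\]
The product $\norm{W}\norm{Y_1}$ may be much larger than $\norm{X}$, so we scale again. For a positive diagonal $C$, put $\mu=\norm{WC}\norm{C^{-1}Y_1}$. Lemma~\ref{lem:cqr} gives $\norm{Y_2C}\le1.031\norm{WC}$. Applying \eqref{eq:abs} to the two products that form $R$, in either order, gives
\[
\norm{\Delta_r}_F\le(2+\nu)\nu\norm{Y_3}\norm{Y_2C}\norm{C^{-1}Y_1}.
\]
By \eqref{eq:abs} and Lemma~\ref{lem:cqr}, the three terms of $QR-WY_1$ have Frobenius norms at most $1.07\nu\mu$, $1.1\nu\mu$ and $2.2\nu\mu$. Together with \eqref{eq:x}, this gives
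\begin{equation}\label{eq:mu}
\norm{QR-WY_1}_F\le4.4\nu\mu,\qquad \norm{WY_1-X}_F\le\nu\mu .
\end{equation}

Choose $C\in\mathcal{D}_n$ by $\norm{C^{-1}x}^2=\norm{x}^2+\varphi(x)^2/\theta$. From \eqref{eq:N1}, the definition of $\chi$, and $\delta\le\theta$, respectively,
\[
\norm{NC}\le\sqrt{1+\theta},\qquad
\norm{C^{-1}R_0}\le\sqrt{1+\theta}\,\norm{R_0},\qquad
\norm{C^{-1}S}\le\sqrt{1+\theta}\,\norm{S}.
\]
We have $W=NJ$ and $Y_1=J^{-1}R_0+\Delta_y$. Lemmas~\ref{lem:scale} and~\ref{lem:Y1} therefore give
\[
\norm{WC}\le\frac{\sqrt{1+\theta}}{a},\qquad
\norm{C^{-1}Y_1}\le b\sqrt{1+\theta}\,\big(\norm{R_0}+\nu\omega\norm{S}\big)
\le b\sqrt{1+\theta}\,\frac{1+\delta_0}{1-\delta_0}\norm{X}.
\]
Hence $\mu\le1.33\zeta\norm{X}$, and \eqref{eq:mu} proves \eqref{eq:res}. \qed

\subsection{Proof of Theorem~\ref{thm:graded}}
We use the normalization \eqref{eq:normal}. The symbol $\lesssim$ hides absolute constants that do not depend on $c_0$, and $c_0$ is taken large compared with them.

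\subsubsection{Orthogonality and residual}\label{sec:g1}
Since $\xi\le1$, Lemma~\ref{lem:LU} shows that $LU$ is $n$-close to $X$. Apply Lemma~\ref{lem:tau} to the three factorizations $L\cdot U=Q_0\cdot R_0=(Q_0J)\cdot(Y_0U)$. It shows that $U$ is nonsingular and
\begin{equation}\label{eq:taus}
\tau(U)\le6n\beta^2\kappa_2(L),\qquad \tau(R_0)\le6n\beta^2,\qquad \tau(Y_0U)\le6n\beta^2\zeta .
\end{equation}
The first bound gives $\delta\lesssim\zeta n^3\beta^2\kappa_2(L)^2\uu$.

Next, $D^{-1}Q_0S=(D^{-1}LU)(R_0^{-1}S)$ with $\kappa_2(D^{-1}LU)\le2\beta$, and $\norm{R_0}\ge\norm{S}\sigma_n(S^{-1}R_0)$. Thus $\chi\le2\beta\tau(R_0)\le12n\beta^3$, so that $\theta\lesssim\xi/(c_0\beta)$.

We also have $\norm{X}\ge d_1\abs{B_{11}}\ge d_1/\beta$. A unit vector annihilated by the first $n-1$ rows shows that $\sigma_n(X)\le d_n$. Hence $\kappa_2(D)\le\beta\kappa_2(X)$. For large $c_0$, \eqref{eq:hypg} therefore implies \eqref{eq:hyp}, and Theorem~\ref{thm:main} applies.

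\subsubsection{Row-wise residual}\label{sec:g2}
For nonsingular $Y,Y'\in\mathbb{R}^{n\times n}$ and any $M\in\mathbb{R}^{m\times n}$, inserting $SS^{-1}$ between the factors gives
\begin{align}
\norm{e_i^\top\abs{M}\abs{Y}}&\le\norm{e_i^\top MS}\norm{S^{-1}Y}_F\le\tau(Y)\norm{e_i^\top MY},\label{eq:two}\\
\norm{e_i^\top\abs{M}\abs{Y'}\abs{Y}}&\le\norm{e_i^\top MS}\norm{S^{-1}Y'S}_F\norm{S^{-1}Y}_F
\le\tau(Y'Y)\tau(Y)\norm{e_i^\top MY'Y}.\label{eq:three}
\end{align}
The last step uses $S^{-1}Y'S=(S^{-1}Y'Y)(Y^{-1}S)$.

Put $\eta=\zeta n^{7/2}\beta^4\kappa_2(L)^2\uu=\xi/(c_0\sqrt n\beta^2)$. Write $X'\sim X''$ if $\norm{e_i^\top(X'-X'')}\lesssim\eta\norm{e_i^\top X'}$ for all $i$. Since $\eta\le1/c_0$, this relation is symmetric and may be chained a bounded number of times. If $X'\sim X$, then
\begin{equation}\label{eq:close}
\norm{D^{-1}(X'-X)}\lesssim\eta\norm{B}_F\le\frac{\xi}{c_0\beta^2},
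\end{equation}
so $X'$ is $n$-close to $X$. We follow the algorithm in three steps.

\emph{Step 1.} Lemma~\ref{lem:Y1} and \eqref{eq:taus} give $\tau(Y_1)\lesssim n\beta^2\zeta$. By \eqref{eq:x} and \eqref{eq:two}, $WY_1\sim X$.

\emph{Step 2.} Lemma~\ref{lem:tau} now applies to $WY_1=(WY_2^{-1})(Y_2Y_1)$. With Lemma~\ref{lem:cqr}, it gives $\tau(Y_2Y_1)\lesssim n\beta^2$. Hence
\begin{equation}\label{eq:prod}
\sqrt n\,\gamma_{2n}\,\tau(Y_2Y_1)\tau(Y_1)\lesssim\eta .
\end{equation}
By \eqref{eq:v} and \eqref{eq:three}, $VY_2Y_1\sim WY_1$.

\emph{Step 3.} Both $\Delta_qY_2Y_1$ and $Q\Delta_r$ are bounded entrywise by $\gamma_{2n}\abs{Q}\abs{Y_3}\abs{Y_2}\abs{Y_1}$. The singular values of $S^{-1}Y_3S$ lie in $[0.97,1.03]$, so
\[
\norm{e_i^\top\abs{Q}\abs{Y_3}S}\lesssim\sqrt n\,\norm{e_i^\top QS}\lesssim\sqrt n\,\norm{e_i^\top QY_3S}.
\]
Use the first inequality of \eqref{eq:three} with $M=\abs{Q}\abs{Y_3}$ and the second with $M=QY_3$. By \eqref{eq:prod}, we get $QY_3Y_2Y_1\sim VY_2Y_1$ and $QY_3Y_2Y_1\sim QR$.

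Together, the steps give $QR\sim X$, which proves \eqref{eq:row}.

\subsubsection{Singular values}\label{sec:g3}
Write $QR=D(B+G)$. By \eqref{eq:close}, $\norm{G}\lesssim\xi/(c_0\beta^2)$. Let $G_n$ consist of the first $n$ rows of $G$, and put $F'=B_n^{-1}G_n$, so that $\norm{F'}\le\beta\norm{G}$. The first $n$ rows of $QR-X(I+F')=D(G-BF')$ vanish. Since $\sigma_n(X)\ge d_n/\beta$,
\[
\norm{QR-X(I+F')}\le d_n(1+\beta)\norm{G}\le2\beta^2\norm{G}\,\sigma_n(X).
\]
Multiplication by $I+F'$ changes each singular value by a relative amount of at most $\norm{F'}$. Weyl's inequality then gives
\[
\abs{\sigma_i(QR)-\sigma_i(X)}\le3\beta^2\norm{G}\,\sigma_i(X)\le\tfrac12\xi\,\sigma_i(X).
\]
By \eqref{eq:ortho}, $\abs{\sigma_i(R)-\sigma_i(QR)}\le1.25\Gamma\sigma_i(QR)$. This proves \eqref{eq:sv}. \qed

\subsection{Proof of Theorem~\ref{thm:variant}}
\begin{proof}
Now $WY_0=L+\Delta_l$ with $\abs{\Delta_l}\le\gamma_{n+1}\abs{W}\abs{Y_0}$, which includes rounding $Y_0$ to working precision. Thus $W=(Q_0+E)J$ with $E=\Delta_lR_L^{-1}$, and
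\[
\norm{E}\le1.515\,\zeta n^2\uu\kappa_2(L)(1+\norm{E}).
\]
Hence $\norm{E}\le0.083$ and $\kappa_2(W)\le1.19\zeta$. Lemma~\ref{lem:cqr} with $C=I$ excludes breakdown and gives \eqref{eq:ortho}.

For the residual, we have
\[
WY_1-X=\Delta_{lu}+\Delta_lU+W\Delta_y .
\]
In units of $\zeta n^2\uu\norm{L}\norm{U}$, these terms have Frobenius norms at most $1.01$, $1.65$ and $1.1$. The first bound in \eqref{eq:mu}, with $C=I$, contributes at most $4.9$. The sum is less than $9$.

Let $X$ be graded with $\xi\le1$. The bounds \eqref{eq:taus}, $\delta\le1/5$ and $\tau(Y_1)\lesssim n\beta^2\zeta$ used neither line 5 nor a bound on $\kappa_2(X)$. By \eqref{eq:two}, $LU\sim X$. Both $\Delta_lU$ and $W\Delta_y$ are bounded by $\gamma_{n+1}\abs{W}\abs{Y_0}\abs{U}$, and $\gamma_{n+1}\tau(Y_0U)\tau(U)\lesssim\eta$. So \eqref{eq:three} gives $WY_0U\sim LU$ and $WY_0U\sim WY_1$. This establishes the conclusion $WY_1\sim X$ of Step 1. Steps 2 and 3 and Section~\ref{sec:g3} apply unchanged.
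\end{proof}

\section{Discussions}\label{sec:disc}
We first check that the hypotheses of \cite[Theorem 3.4]{Guan} imply ours. Put $r=\sqrt{(1-\epsilon)/(1+\epsilon)}$, so that $\zeta\le1.084/r$. Condition (7) of \cite{Guan} and the first half of its condition (8) imply the inequalities in Assumption~\ref{ass:sketch}. The second half of (8) and Assumption 3.2 of that paper imply
\[
n^2\uu\,\kappa_2(L)\kappa_2(U)\le\frac{r}{23.6},\qquad \sqrt\Gamma\le\frac{r-0.1}{12.8}.
\]
Take $S=I$ and $D=I$. Then $\theta\le0.184$, and the left side of the second inequality in \eqref{eq:hyp} is at most $0.92$. So Theorem~\ref{thm:main} applies whenever the earlier theorem does. It lowers the orthogonality constant from $6$ to $2.4$, gives a residual bound of the same order, and raises the probability from $(1-p)^2$ to $1-p$.

To compare the ranges, consider
\[
X(x,g)=\begin{bmatrix}1&x\\0&g\\ \mathbf{0}&\mathbf{0}\end{bmatrix}\in\mathbb{R}^{m\times2},
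\qquad \tfrac34\le x\le1,\quad 0<g\le1 .
\]
This matrix is $3$-graded and has $\kappa_2(L)=1$. Its condition number is at most $3/g$, and it remains of order $1/g$ after the columns are normalized.

Take $x=1$, $m=100$, $\epsilon=1/2$ and double precision. With $S=\operatorname{diag}(1,g)$ and $D=\operatorname{diag}(1,g,\dots,g)$, we get $\theta\le91\uu$. Then \eqref{eq:hyp} holds down to $g=10^{-19}$, where $\kappa_2(X)\approx2\cdot10^{19}$.

RCLUPP can fail inside this range. Let $g=\uu/4$ and let $\Omega$ be any scaled sign matrix, such as a Rademacher sketch. Under rounding to nearest, $\mathrm{fl}(\Omega X)$ has two equal columns. The multipliers in its LU factorization are $\pm1$, so the second pivot is exactly zero and RCLUPP breaks down. Thus applying LUPP before sketching provably enlarges the range.

The next result shows where that range ends.

\begin{proposition}[Sharpness of the exponent $3/2$]\label{prop:sharp}
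Let $\uu_b=\uu\le2^{-24}$, and let $g$ be a power of two in $[\uu^{3/2}/4,\uu^{3/2}/2]$. Put $X=X(1-\uu,g)$, so that $\kappa_2(X)\le12\uu^{-3/2}$.
\begin{enumerate}
\item[(a)] For every $\Omega$ satisfying Assumption~\ref{ass:sketch} with $\zeta g\le1/4$, there are rounding errors allowed by the standard model for which RCLUPPr breaks down.
\item[(b)] In binary arithmetic with each operation rounded to nearest, RCLUPPr breaks down for $\Omega=(1-\uu)[I_s\ \ 0]$, which is a $2\uu$-embedding for the range of $L$.
\end{enumerate}
\end{proposition}
\begin{proof}
LUPP is exact, and $L$ consists of the first two columns of $I_m$.

(a) Write $Y_0=(y_{ij})$ and $W=(w_{ij})$, and put $\lambda=gy_{12}/y_{11}$. Lemma~\ref{lem:Y0} gives $\abs{\lambda}\le1/4$. Let all operations after line 3 be exact, with two exceptions. First, give the product $w_{11}(Y_1)_{12}=1-\uu+\lambda$ the relative error $\pm\uu$. Then $w_{21}=0$, $w_{22}=1/y_{22}$ and
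\[
w_{12}=-\frac{\lambda\pm\uu(1-\uu+\lambda)}{g}\,w_{22}.
\]
For one of the two signs, $\abs{w_{12}}\ge\uu\abs{w_{22}}/(2g)\ge\uu^{-1/2}\abs{w_{22}}$. Second, round $w_{12}^2+w_{22}^2$ to $w_{12}^2$, which is a relative error of at most $\uu$. The computed Gram matrix is then singular, and its second Cholesky pivot is zero.

(b) Up to signs, which play no role, $Y_0=(1-\uu)I_2$. Put $\rho=1+2\uu$ and $h=\uu/g$, so that $h$ is a power of two with $h^2\ge4/\uu$. We have
\[
\mathrm{fl}\big((1-\uu)^2\big)=1-2\uu,\qquad
\mathrm{fl}\big(1/(1-\uu)\big)=\rho,\qquad
\mathrm{fl}\big(\rho(1-2\uu)\big)=1 .
\]
Hence the nonzero rows of $W$ are $\rho(1,-h)$ and $\rho(0,1)$. Since $\mathrm{fl}(\rho^2)=1+4\uu$ and $h^2\ge4/\uu$, the computed Gram matrix is
\[
(1+4\uu)\begin{bmatrix}1&-h\\-h&h^2\end{bmatrix}.
\]
Both $\sqrt{1+4\uu}$ and $(1+4\uu)/\rho$ round to $\rho$. So the first row of the Cholesky factor is $\rho(1,-h)$, and the second pivot is $h^2(1+4\uu)-\mathrm{fl}(h^2\rho^2)=0$.
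\end{proof}

In part (b), $\kappa_2(W)$ has order $h^2$, while the column-scaled condition number has order $h$. This is the gain captured by Theorem~\ref{thm:W}.

Some structural hypothesis, such as grading, is necessary to pass $\uu^{-1}$. For $g=\uu/8$, the matrix
\[
\begin{bmatrix}2g&1&1\\ g&0&g\\ g&0&0\end{bmatrix}
\]
has condition number $\mathcal{O}(\uu^{-1})$ and is well conditioned after row scaling. Under rounding to nearest, one step of LUPP makes its last two rows equal. Thus $U$ is singular and RCLUPPr breaks down, although $L$ is well conditioned.

Finally, we compare with the experiments in \cite[Section 5]{Guan}. Their arrowhead matrices have $\kappa_2(L)=1$ and are $36^2$-graded throughout the tested range. RCLUPPr succeeded in all $1000$ runs at $\kappa_2(X)=1.93\cdot10^{22}$, but in only $773$ runs at $1.87\cdot10^{27}$. The value $\uu^{-3/2}\approx8.5\cdot10^{23}$ lies between the two. This is consistent with our exponent, although our worst-case constants are too large to certify those particular runs.

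\section{Conclusions}\label{sec:conc}
RCLUPPr is stable under a condition on row-scaled LU factors that is strictly weaker than the one in \cite{Guan}. On graded matrices, its range extends from order $\uu^{-1}$ to order $\uu^{-3/2}$, and this exponent is sharp. Within that range it is row-wise backward stable and preserves the singular values to high relative accuracy. Solving with $L$ in line 5 keeps both properties with no bound on $\kappa_2(X)$. All of these guarantees still require a moderately conditioned $L$-factor, and we have not optimized the powers of $n$ and $\beta$ in Theorem~\ref{thm:graded}.

\end{document}
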